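# Minimum-Cut Partitions and the Convergence Rate of the Split Levenberg-Marquardt Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Levenberg-Marquardt method with splitting for large sparse least squares problems. Its blocks are chosen to minimize the number of residuals that couple them, and we ask what this choice guarantees about convergence. Minimality of the cut is shown to reduce the condition number $\kappa$ of the Levenberg-Marquardt matrix to a smaller power, with no assumption on the shape of the blocks. For sufficiently large blocks the split system has condition number $O(\kappa^{1/2})$ on levelling networks, $O(\kappa^{7/9})$ on locally rigid planar networks of distances and angles, and $O(\kappa^{5/6})$ on locally rigid networks in space. All three exponents are sharp. A cut within a factor $1+o(1)$ of the minimum may leave the order $\kappa$ unchanged, but any balanced partition can be repaired in polynomial time, without enlarging its cut, so that the same bounds hold. Local linear convergence at the corresponding rate is proved for arbitrarily small damping.

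## 1 Introduction

This paper deals with the least squares problem

$$\min_{\mathbf x\in\mathbb R^N}\mathbf F(\mathbf x),\qquad \mathbf F(\mathbf x)=\frac12\sum_{j=1}^m r_j(\mathbf x)^2=\frac12\|\mathbf R(\mathbf x)\|^2, \tag{1}$$

where the unknowns are attached to the points of a large network and each residual involves only a few points. Network adjustment is the main example. In a levelling network the unknowns are heights and the observations are their differences. In a planar or spatial network the unknowns are coordinates, and one observes distances, angles and similar quantities.

The Levenberg-Marquardt method with splitting (LMS) was introduced by Krejić, Malaspina and Swaenen [8]. The points are partitioned into $K$ blocks. If $\mathbf J$ is the Jacobian of $\mathbf R$, one writes $\mathbf J^\top\mathbf J=\mathbf H+\mathbf B$, where $\mathbf H$ is the block diagonal part, and computes the direction from

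$$(\mathbf H+\mu\mathbf I)\mathbf d=(\beta\mathbf B-\mathbf I)\mathbf g,\qquad \mathbf g=\mathbf J^\top\mathbf R. \tag{2}$$

Here $\mu$ is the damping parameter and $\beta$ is a correction coefficient. Thus the Levenberg-Marquardt (LM) matrix $\mathbf A=\mathbf J^\top\mathbf J+\mu\mathbf I$ is replaced by $\mathbf P=\mathbf H+\mu\mathbf I$. We take $\mu\ge0$, assume that $\mathbf A$ is positive definite, and define

$$\kappa=\frac{\lambda_{\max}(\mathbf A)}{\lambda_{\min}(\mathbf A)},\qquad \tau=\max_{\mathbf u\ne0}\frac{\mathbf u^\top\mathbf P\mathbf u}{\mathbf u^\top\mathbf A\mathbf u}. \tag{3}$$

Up to a constant factor, $\tau$ is the condition number of the split system. It plays the role for LMS that $\kappa$ plays for the gradient method.

In [8] a problem is called nearly separable if few residuals couple different blocks, and the blocks are computed by METIS [6], which tries to minimize their number. The analysis does not use this number. It uses a bound $\|\mathbf B\|\le M\|\mathbf J^\top\mathbf J\|$ and a damping parameter $\mu\ge\|\mathbf J\|^2$. In [5] the authors develop a parallel method with an inner fixed point iteration, whose contraction factor is estimated by $\|\mathbf B\|/\mu$. However, one coupling residual can already make $\|\mathbf B\|$ comparable with $\|\mathbf J\|^2$, so these estimates do not distinguish a good partition from a poor one. The question we study is what minimizing the number of coupling residuals implies about $\tau$.

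The closest results belong to domain decomposition for elliptic equations. In [4] Schwarz methods with small overlap are analysed on shape-regular subdomains. In [3, 7], motivated by mesh partitioners, the authors treat planar subdomains that are only John or uniform domains. The constants depend on the geometric parameters of the subdomains, which are assumed to be bounded. In [14] the cut size is replaced by an objective built from the matrix entries, and experiments show that this can improve the preconditioner. We are not aware of an earlier bound on the condition number that is derived from the optimality of the partition.

We prove that for a balanced minimum-cut partition $\tau$ is at most a constant times the following quantities.

| Network | Bound |
|---|---|
| levelling | $\kappa^{1/2}+\varepsilon\kappa$ |
| locally rigid, in the plane | $\kappa^{7/9}+\varepsilon^{2/3}\kappa$ |
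| locally rigid, in space | $\kappa^{5/6}+\varepsilon^{1/3}\kappa$ |

The parameter $\varepsilon$ measures near-separability by counting. For short-range observations among $n$ well-separated points of $\mathbb R^d$, and a fixed relative imbalance of the blocks, it is $O((K/n)^{1/d})$. The network may have holes, thin branches and long winding traverses. Each bound is attained, up to a constant, over the whole range of $\kappa$ and $\varepsilon$. If the cut is weighted, the first bound holds for observations of arbitrarily different precision.

The main step is to show that every coupling residual of a minimum-cut partition can be given its own connected set of about $1/\varepsilon$ points, with bounded overlap between these sets. The problem is then reduced to estimating how far one point of such a set can move. The property of the partition that we need can be tested and enforced by maximum flows, so an exact minimum cut is never required.

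Several of our tools are known. The comparison in Theorem 1 is a discrete form of the usual density bound for perimeter minimizers, and the passage from such a bound to a trace inequality is classical [12]. Flows are used to improve cuts in [1, 9] and to route cut edges within clusters in [13]. Chains of rigid triangles are used to analyse preconditioners for trusses in [2].

Section 2 describes the networks and partitions under consideration. The repair procedure and the connected sets are presented in Section 3. In Section 4 we prove the bounds above and the resulting local rate, while Section 5 contains the examples that show sharpness.

Vectors in $\mathbb R^N$ and matrices acting on them are written in boldface, and $u_v$ is the part of $\mathbf u$ that belongs to the point $v$. The $j$-th row of $\mathbf J$ is $J_j$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\preceq$ for the positive semidefinite order.

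## 2 Nearly Separable Networks

Let $V$ be a set of $n\ge2$ points with $q$ unknowns each, so that $N=qn$. The residual $r_j$ depends only on the points of a nonempty set $S_j\subset V$ with $|S_j|\le p$. Two distinct points are adjacent, $v\sim v'$, if some $S_j$ contains both. A set of points is *connected* if it induces a connected subgraph of this network.

Each residual has a weight $w_j>0$, and $w(E)$ is the total weight of a set $E$ of residuals. Counting corresponds to $w_j=1$. For $U\subset V$ we define

$$\deg v=\sum_{j:\,v\in S_j}w_j,\qquad \operatorname{vol}U=\sum_{v\in U}\deg v,$$

and we denote by $\partial U$ the set of residuals that have points both in $U$ and outside $U$.

Given a partition of $V$ into blocks $V_1,\dots,V_K$, let $\widehat E$ be the set of *coupling residuals*, those for which $S_j$ meets more than one block. Fix an integer $1\le b\le n$. The partition is *balanced* if $|V_s|\le n/K+b$ for all $s$, empty blocks being allowed. A *minimum-cut partition* minimizes $w(\widehat E)$ among the balanced partitions. In practice $b$ is a small fixed fraction of $n/K$.

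We require near-separability from every part of the network.

**Assumption 1.** *There is $\varepsilon\in[1/n,1]$ such that every $U\subset V$ can be divided into pieces of at most $b$ points in such a way that the residuals with $S_j\subset U$ that meet more than one piece have total weight at most $\varepsilon\operatorname{vol}U$.*

For planar graphs of bounded degree with unit weights this holds with $\varepsilon=O(b^{-1/2})$, since removing $O(|U|/\sqrt b)$ vertices leaves components of at most $b$ vertices [11]. It also holds whenever the observations are local.

**Assumption 2.** *The points have positions $y_v\in\mathbb R^d$ with $\|y_v-y_{v'}\|\ge1$ for $v\ne v'$, and there is $\Lambda\ge1$ such that $\|y_v-y_{v'}\|\le\Lambda$ for $v\sim v'$.*

**Lemma 1.** *Assumption 2 implies Assumption 1 with $\varepsilon=\min\{1,2d^{3/2}\Lambda b^{-1/d}\}$, for any weights. The pieces can be found in polynomial time.*

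*Proof.* A half-open cube of side $1/\sqrt d$ contains at most one point. Hence a half-open cube of side $\rho=\lfloor b^{1/d}\rfloor/\sqrt d$ contains at most $b$ points. Divide $U$ by a grid of such cubes, shifted by $t(1,\dots,1)$ with $t$ uniform in $[0,\rho)$. A given $S_j$ is divided with probability at most $\min\{1,d\Lambda/\rho\}\le\varepsilon$. The residuals contained in $U$ have weight at most $\operatorname{vol}U$, so some shift has the required property. At most $dn+1$ different divisions have to be examined. □

Let $\mathbf u^{(s)}$ be the vector that agrees with $\mathbf u$ on $V_s$ and vanishes elsewhere, and let

$$\Psi(\mathbf u)=\sum_{j\in\widehat E}\sum_{s=1}^K\big(J_j\mathbf u^{(s)}\big)^2 .$$

**Lemma 2.** *For every partition we have $\mathbf A\preceq p\mathbf P$, $1\le\tau\le\kappa$, and*

$$\Psi(\mathbf u)\le\mathbf u^\top\mathbf P\mathbf u\le\mathbf u^\top\mathbf A\mathbf u+\Psi(\mathbf u). \tag{4}$$

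*The ratio of the extreme eigenvalues of $\mathbf P^{-1}\mathbf A$ lies between $\tau$ and $p\tau$.*

*Proof.* We have $\mathbf u^\top\mathbf H\mathbf u=\sum_j\sum_s(J_j\mathbf u^{(s)})^2$. For $j\notin\widehat E$ the inner sum equals $(J_j\mathbf u)^2$, which gives (4). For any $j$ it has at most $p$ nonzero terms, so the Cauchy-Schwarz inequality gives $\mathbf A\preceq p\mathbf P$. Since $\|\mathbf P\|\le\|\mathbf A\|$, we have $\tau\le\kappa$. The quotient in (3) equals one on vectors supported in a single block. Therefore $\tau\ge1$ and $\lambda_{\max}(\mathbf P^{-1}\mathbf A)\in[1,p]$, while $\lambda_{\min}(\mathbf P^{-1}\mathbf A)=1/\tau$. □

## 3 Stable Partitions

Fix a base point $v_j\in S_j$ for each residual and let $\widehat E_U=\{j\in\widehat E: v_j\in U\}$. We call a partition *stable* if

$$w(\widehat E_U)\le w(\partial U)+\varepsilon\operatorname{vol}U\qquad\text{for every }U\subset V. \tag{5}$$

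This condition prevents the coupling residuals from accumulating in any part of the network.

To test it we use the representation of hypergraph cuts from [10]. The flow network $\mathcal F$ has a source, a sink, a node for each point, and two nodes $j^-,j^+$ for each residual. Its arcs are:

- from the source to $v$, with capacity $w(\widehat E_{\{v\}})$;
- from $v$ to $j^-$ and from $j^+$ to $v$, for $v\in S_j$, with infinite capacity;
- from $j^-$ to $j^+$, with capacity $w_j$;
- from $v$ to the sink, with capacity $\varepsilon\deg v$.

Among the cuts of $\mathcal F$ for which the points on the source side are exactly those of $U$, the least capacity is

$$w(\widehat E)-w(\widehat E_U)+w(\partial U)+\varepsilon\operatorname{vol}U. \tag{6}$$

By the max-flow min-cut theorem, the partition is stable if and only if $\mathcal F$ has a flow of value $w(\widehat E)$.

**Algorithm 1.**
**Parameters:** $b$ and $\varepsilon$ as in Assumption 1, and a balanced initial partition.
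**Iteration:**

1. compute a maximum flow and a minimum cut of $\mathcal F$
2. **if** the flow has value $w(\widehat E)$ **then** stop
3. let $U$ be the set of points on the source side of the cut, and remove them from their blocks
4. divide $U$ into pieces as in Assumption 1
5. add the pieces one at a time, each to a block that currently has the fewest points

**Theorem 1.** *Let Assumption 1 hold. Every iteration of Algorithm 1 that does not stop produces a balanced partition with a strictly smaller value of $w(\widehat E)$. Hence every minimum-cut partition is stable, and the algorithm terminates at a stable partition. For unit weights it computes at most $|\widehat E|+1$ maximum flows, where $\widehat E$ is the initial cut.*

*Proof.* The block selected in line 5 has fewer than $n/K$ points and receives at most $b$, so balance is preserved.

Consider a coupling residual $j$ of the new partition. If $S_j\cap U=\emptyset$, then $j\in\widehat E\setminus\widehat E_U$. If $S_j\subset U$, then it meets more than one piece. In the remaining case $j\in\partial U$. The weight of the new cut is therefore at most (6), which is smaller than $w(\widehat E)$ because the algorithm did not stop. The other statements follow since there are finitely many partitions and, for unit weights, $w(\widehat E)$ is an integer. □

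For unit weights, stability has the following geometric consequence.

**Assumption 3.** *The network is connected, $w_j=1$ for every $j$, and $\deg v\le\Delta$ for every $v$.*

**Theorem 2.** *Let Assumptions 1 and 3 hold and let the partition be stable. For every integer $1\le\ell\le1/\varepsilon$ there are connected sets $T_j$, $j\in\widehat E$, such that*

$$S_j\subset T_j,\qquad \ell\le|T_j|\le p\ell,$$

*and each point belongs to at most $\Delta(p\Delta+4)$ of them.*

*Proof.* We first divide $V$ into connected clusters of between $\ell$ and $(p\Delta+1)\ell$ points. Take a rooted spanning tree, and note that $\ell\le n$. As long as at least $\ell$ points remain, remove the subtree of a lowest vertex whose remaining subtree has at least $\ell$ points. Each vertex has at most $p\Delta$ neighbours, so this subtree has at most $p\Delta\ell$ points. At the end, add the remaining points to the last cluster removed.

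Now modify $\mathcal F$ by deleting the arcs to the sink and adding a node for each cluster $Z$. Join the points of $Z$ to this node with infinite capacity, and join the node to the sink with capacity $\Delta(p\Delta+1)$. Since $\varepsilon\ell\le1$, this capacity is at least $\varepsilon\operatorname{vol}Z$, so a flow of value $|\widehat E|$ still exists. All finite capacities are now integers, and the flow can be taken integral. Decomposing it, we get for each $j\in\widehat E$ a path of adjacent points that starts at $v_j$ and ends in some cluster.

At most $\Delta$ paths start at a given point, and at most $\Delta$ enter it through its residuals. At most $\Delta(p\Delta+1)$ paths end in a given cluster. The union of the $j$-th path with its final cluster is connected and has at least $\ell$ points. Choose in it a connected set of $\ell$ points containing $v_j$, and add $S_j$ to obtain $T_j$. Then $|T_j|\le\ell+p-1\le p\ell$, and each point lies in at most $2\Delta+\Delta(p\Delta+1)+\Delta$ of these sets. □

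## 4 Convergence Analysis

We first estimate $\tau$ at a fixed $\mathbf x$, for weighted levelling networks in Subsection 4.1 and for locally rigid networks in Subsection 4.2. In Subsection 4.3 the estimates are turned into a rate for LMS. By Theorem 1, all statements about stable partitions apply both to minimum-cut partitions and to the output of Algorithm 1.

### 4.1 Levelling Networks

Let $q=1$ and assume that each residual has one of the forms

$$\sqrt{w_j}\,(x_v\pm x_{v'}-o_j),\qquad \sqrt{w_j}\,(x_v-o_j), \tag{7}$$

where $o_j$ is the observed value. Thus the cut is weighted by the precisions of the observations. Since both signs are allowed, every positive definite, symmetric, diagonally dominant matrix occurs as $\mathbf A$. Let $\mathbf D$ be the diagonal of $\mathbf A$ and let $\kappa_D=\lambda_{\max}(\mathbf A^{-1}\mathbf D)$. This is the value of $\tau$ for the partition into single points, so $\kappa_D\le\kappa$.

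**Theorem 3.** *For residuals of the form (7), with arbitrary weights, every stable partition satisfies*

$$\tau\le1+3\sqrt{2\kappa_D}+2\varepsilon\kappa_D .$$

*Proof.* Let $W=\sum_jw_j|u_v^2-u_{v'}^2|$, where the sum is over the residuals with two points $v,v'$. We apply (5) to $U=\{v:u_v^2>t\}$ and integrate over $t>0$. This gives

$$\sum_{j\in\widehat E}w_ju_{v_j}^2\le W+\varepsilon\,\mathbf u^\top\mathbf D\mathbf u .$$

For $S_j=\{v,v'\}$ we have $u_v^2+u_{v'}^2\le2u_{v_j}^2+|u_v^2-u_{v'}^2|$, and therefore

$$\Psi(\mathbf u)=\sum_{j\in\widehat E}w_j(u_v^2+u_{v'}^2)\le3W+2\varepsilon\,\mathbf u^\top\mathbf D\mathbf u .$$

Writing $|u_v^2-u_{v'}^2|=|u_v\pm u_{v'}|\,|u_v\mp u_{v'}|$, as in the proof of Cheeger's inequality, we get $W^2\le2(\mathbf u^\top\mathbf A\mathbf u)(\mathbf u^\top\mathbf D\mathbf u)$. The statement follows from (4) and $\mathbf D\preceq\kappa_D\mathbf A$. □

### 4.2 Locally Rigid Networks

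The last step of the previous proof fails for distances, because a part of the network can rotate without changing them. To describe this, let $\mathcal M$ be a linear space of $q\times d$ matrices, and call a map $\phi(y)=\phi_0+\Omega y$ with $\Omega\in\mathcal M$ a *motion*. Given $\mathbf u$, matrices $\Omega_v\in\mathcal M$ and a set $T\subset V$, we define

$$\begin{aligned}\mathcal E(T)&=\sum_{v,v'\in T,\ v\sim v'}\Big(\|u_{v'}-u_v-\Omega_v(y_{v'}-y_v)\|^2+\|\Omega_{v'}-\Omega_v\|^2\Big),\\ \mathcal N(T)&=\sum_{v\in T}\big(\|u_v\|^2+\|\Omega_v\|^2\big),\end{aligned}$$

where the first sum is over ordered pairs.

**Assumption 4.** *The problem is scaled so that $1\le\max_j\|J_j\|\le2$. There is a constant $\Gamma$ such that for every $\mathbf u$ the matrices $\Omega_v\in\mathcal M$ can be chosen with*

$$\mathcal E(V)\le\Gamma\,\mathbf u^\top\mathbf A\mathbf u,\qquad \mathcal N(V)\le\Gamma\|\mathbf u\|^2 .$$

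The scaling is harmless, since multiplying $\mathbf R$ and $\sqrt\mu$ by the same number changes neither $\tau$ nor $\kappa$. The rest of the assumption can be checked on small neighbourhoods.

**Lemma 3.** *Let Assumption 3 hold, with the scaling above. Suppose that each point $v$ has a patch $Q_v\subset V$ containing $v$ and its neighbours, that no point lies in more than $\Gamma_0$ patches, and that*

*i) for every $\mathbf u$ and $v$, $\ \min_\phi\sum_{z\in Q_v}\|u_z-\phi(y_z)\|^2\le\Gamma_0\sum_{S_j\subset Q_v}(J_j\mathbf u)^2$, the minimum being over all motions;*

*ii) for $v\sim v'$ and every motion $\phi(y)=\phi_0+\Omega y$, $\ \|\Omega\|^2\le\Gamma_0\sum_{z\in Q_v\cap Q_{v'}}\|\phi(y_z)\|^2$.*

*Then Assumption 4 holds with $\Gamma$ depending only on $\Gamma_0$, $p$ and $\Delta$.*

*Proof.* Let $\phi_v$, with matrix $\Omega_v$, attain the minimum in i), and let $\eta_v$ be the minimal value. Then $\sum_v\eta_v\le\Gamma_0^2\|\mathbf J\mathbf u\|^2$. For $v\sim v'$ the first term in $\mathcal E(V)$ is at most $2\eta_v$. By ii) applied to $\phi_v-\phi_{v'}$, the second is at most $2\Gamma_0(\eta_v+\eta_{v'})$. The least squares fit is an orthogonal projection, so ii) also gives $\|\Omega_v\|^2\le\Gamma_0\sum_{z\in Q_v}\|u_z\|^2$. Summing these estimates proves the statement. □

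We distinguish three cases, and attach two exponents $\theta$ and $h$ to each.

| Case | $\mathcal M$ | $\theta$ | $h$ | $1-\theta/h$ |
|---|---|---|---|---|
| (a) | $\{0\}$ | $1$ | $2$ | $1/2$ |
| (b) | $q=d=2$, and each $\Omega\in\mathcal M$ is multiplication by a complex number | $2/3$ | $3$ | $7/9$ |
| (c) | arbitrary | $1/3$ | $2$ | $5/6$ |

Case (a) covers observed differences of heights or coordinates with comparable precisions. The positions play no role in it, and Assumption 2 is not needed.

Case (b) covers infinitesimal rotations and similarities of the plane. For example, take a triangulation of any shape that satisfies Assumption 2, has angles bounded below, and in which the triangles at each vertex form a single fan. If all sides, or all angles, are measured with comparable precision, then Lemma 3 applies with these fans as patches. Further observations within the triangles, such as point-line distances or coordinates, may be added.

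Case (c) covers the corresponding tetrahedral networks in space.

From now on $C$ denotes a constant that depends only on $p,\Delta,\Lambda,\Gamma$ and may change from line to line. In the next two lemmas $T$ is a connected set of $\ell$ points, $\mathcal E=\mathcal E(T)$, $\mathcal N=\mathcal N(T)$ and $\omega=\max_{v\in T}\|\Omega_v\|$.

**Lemma 4.** *If Assumption 2 holds, then in cases (b) and (c)*

$$\omega^2\le512\,\ell^{-3\theta}\mathcal N+4\ell\,\mathcal E .$$

*Proof.* Any two points of $T$ are joined by a simple path in $T$ with fewer than $\ell$ edges. Therefore

$$\|\Omega_v-\Omega_{v'}\|\le\sqrt{\ell\mathcal E}\qquad\text{for all }v,v'\in T. \tag{8}$$

Some point has $\|\Omega_v\|^2\le\mathcal N/\ell$, so $\omega^2\le2\mathcal N/\ell+2\ell\mathcal E$. This settles case (c).

In case (b) we regard $y_v$, $u_v$ and $\Omega_v$ as complex numbers. We may assume that $\omega^2>4\ell\mathcal E$, and then (8) gives $|\Omega_v|\ge\omega/2$ on $T$. Put $\zeta=\omega^{-1}\sqrt{\mathcal N/\ell}$. Since $\mathcal N\ge\ell\omega^2/4$, we have $\zeta\ge1/2$.

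Consider the local centres of rotation $c_v=y_v-u_v/\Omega_v$. For $v\sim v'$ we have the identity

$$c_{v'}-c_v=-\frac{u_{v'}-u_v-\Omega_v(y_{v'}-y_v)}{\Omega_v}+u_{v'}\,\frac{\Omega_{v'}-\Omega_v}{\Omega_v\Omega_{v'}} .$$

Fix $v_0\in T$. Summing along a simple path and using the Cauchy-Schwarz inequality, we get for every $v\in T$

$$|c_v-c_{v_0}|\le\frac{2\sqrt{\ell\mathcal E}}{\omega}+\frac{4\sqrt{\mathcal N\mathcal E}}{\omega^2}\le1+2\zeta .$$

At least $\ell/2$ points of $T$ satisfy $|u_v|^2\le2\mathcal N/\ell$, and for them $|y_v-c_v|\le3\zeta$. These points lie in the disc of radius $1+5\zeta$ around $c_{v_0}$. The open discs of radius $1/2$ around them are disjoint, so comparing areas gives

$$\ell/2\le(3+10\zeta)^2\le256\,\zeta^2 .$$

That is, $\omega^2\le512\,\mathcal N/\ell^2$. □

**Lemma 5.** *In case (a), and under Assumption 2 in cases (b) and (c),*

$$\max_{v\in T}\|u_v\|^2\le C\,\ell^{-\theta}\big(\mathcal N+\ell^h\mathcal E\big).$$

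*Proof.* Let $v\in T$ and $a=\lceil\ell^\theta\rceil\le\ell$. Choose a connected subset of $T$ with $a$ points that contains $v$. One of its points $v'$ has $\|u_{v'}\|^2\le\mathcal N/a$. Summing along a simple path from $v'$ to $v$ in this subset gives

$$\|u_v\|\le\sqrt{\mathcal N/a}+a\Lambda\omega+\sqrt{a\mathcal E}.$$

In case (a) we have $\omega=0$ and $a=\ell$, and the statement follows. In the other cases $h=3\theta+1$, so Lemma 4 gives $a^2\omega^2\le C\ell^{-\theta}(\mathcal N+\ell^h\mathcal E)$. The same bound holds for $\mathcal N/a$ and $a\mathcal E$. □

We can now prove the main estimate.

**Theorem 4.** *If Assumptions 1-4 hold, then every stable partition satisfies*

$$\tau\le C\big(\kappa^{1-\theta/h}+\varepsilon^\theta\kappa\big). \tag{9}$$

*Proof.* Let $1\le\ell\le1/\varepsilon$ be an integer and let $T_j$ be the sets of Theorem 2. Given $\mathbf u$, choose the matrices $\Omega_v$ as in Assumption 4. Since $\|J_j\|\le2$ and $S_j\subset T_j$, Lemma 5 gives

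$$\Psi(\mathbf u)\le4\sum_{j\in\widehat E}\sum_{v\in S_j}\|u_v\|^2\le C\ell^{-\theta}\sum_{j\in\widehat E}\big(\mathcal N(T_j)+\ell^h\mathcal E(T_j)\big).$$

The sets $T_j$ have bounded overlap, so the last sum is at most $C(\mathcal N(V)+\ell^h\mathcal E(V))$. Hence

$$\Psi(\mathbf u)\le C\ell^{-\theta}\big(\|\mathbf u\|^2+\ell^h\,\mathbf u^\top\mathbf A\mathbf u\big). \tag{10}$$

By the scaling we have $\|\mathbf A\|\ge1$, so $\|\mathbf u\|^2\le\kappa\,\mathbf u^\top\mathbf A\mathbf u$. Take $\ell=\lfloor\min\{1/\varepsilon,\kappa^{1/h}\}\rfloor$. Then (4) and (10) give $\tau\le1+C\ell^{-\theta}\kappa$, which implies (9). □

**Remark 4.1.** The first term in (9) dominates once $\varepsilon\le\kappa^{-1/h}$. By Lemma 1 this happens when $b$ is at least a constant times $\kappa^{d/h}$, and the bound then depends on the problem size and on $K$ only through $\kappa$. In this regime the conjugate gradient method preconditioned by $\mathbf P$ reduces the error in the LM system by a fixed factor in $O(\kappa^{1/4})$, $O(\kappa^{7/18})$ and $O(\kappa^{5/12})$ iterations, respectively.

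**Remark 4.2.** The number $\kappa$ enters the proof only through the inequality $\|\mathbf u\|^2\le\kappa\,\mathbf u^\top\mathbf A\mathbf u$. Suppose that it holds with a smaller constant $\kappa_0\ge1$ on the $\mathbf A$-orthogonal complement of a coarse space. Then on that complement the quotient in (3) obeys (9) with $\kappa_0$ in place of $\kappa$. In case (a), the values $\varepsilon=O(1/k)$ and $\kappa_0=O(k^2)$, typical of blocks with $k^d$ mesh points, give $O(k)$. This is the order of the two-level bound in [4] at minimal overlap, here in any dimension and without a hypothesis on the shape of the subdomains.

### 4.3 Local Convergence

We first show that a moderate right-hand side correction preserves the quality of the direction.

**Lemma 6.** *If $\mathbf d$ solves (2) with $0\le\beta\le1/(p\|\mathbf A\|)$, then*

$$-\mathbf g^\top\mathbf d\ge\tfrac12\,\mathbf g^\top\mathbf P^{-1}\mathbf g,\qquad \mathbf d^\top\mathbf A\mathbf d\le-10p\,\mathbf g^\top\mathbf d .$$

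*Proof.* Put $\xi=\mathbf g^\top\mathbf P^{-1}\mathbf g$ and $\eta=\beta\|\mathbf g\|^2$. Since $\mathbf B=\mathbf A-\mathbf P$,

$$-\mathbf d=\mathbf P^{-1}\mathbf g+\beta\mathbf g-\beta\mathbf P^{-1}\mathbf A\mathbf g .$$

In the norm defined by $\mathbf P$, the first term has length $\sqrt\xi$. The other two have length at most $\sqrt\eta$, because $\|\mathbf P\|\le\|\mathbf A\|$ and $\mathbf A\mathbf P^{-1}\mathbf A\preceq p\mathbf A$. Therefore

$$-\mathbf g^\top\mathbf d\ge\xi+\eta-\sqrt{\xi\eta}\ge\tfrac12(\xi+\eta),\qquad \mathbf d^\top\mathbf A\mathbf d\le p\big(\sqrt\xi+2\sqrt\eta\big)^2\le5p(\xi+\eta).$$

Both inequalities follow. □

Consider the iteration $\mathbf x^{k+1}=\mathbf x^k+t_k\mathbf d^k$, where $\mathbf d^k$ solves (2) at $\mathbf x^k$ with parameters $\mu_k$ and $\beta_k$. The step $t_k$ is obtained by halving a trial value from $[1/2,1]$ until

$$\mathbf F(\mathbf x^k+t\mathbf d^k)\le\mathbf F(\mathbf x^k)+c\,t\,(\mathbf g^k)^\top\mathbf d^k, \tag{11}$$

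with $c\in(0,1)$ fixed.

**Assumption 5.** *The map $\mathbf R$ is $C^2$ near a stationary point $\mathbf x^*$ of $\mathbf F$, the matrix $\mathbf A_*=\mathbf J(\mathbf x^*)^\top\mathbf J(\mathbf x^*)$ is positive definite, and $\frac12\mathbf A_*\preceq\nabla^2\mathbf F(\mathbf x^*)\preceq2\mathbf A_*$.*

The last condition holds when the residual at $\mathbf x^*$ is zero or sufficiently small. Let $\tau_*$ be the value of $\tau$ at $\mathbf x^*$ for $\mu=0$.

**Theorem 5.** *Let Assumption 5 hold, and let $0\le\mu_k\le\lambda_{\min}(\mathbf A_*)$ and $0\le\beta_k\le1/(p\|\mathbf A_k\|)$. If $\mathbf x^0$ is close enough to $\mathbf x^*$, then $\mathbf x^k\to\mathbf x^*$ and*

$$\mathbf F(\mathbf x^{k+1})-\mathbf F(\mathbf x^*)\le\Big(1-\frac{c(1-c)}{540\,p\,\tau_*}\Big)\big(\mathbf F(\mathbf x^k)-\mathbf F(\mathbf x^*)\big).$$

*In particular, $\tau_*$ can be replaced by the bound of Theorem 3 or Theorem 4 whenever the hypotheses of that theorem hold at $\mathbf x^*$ with $\mu=0$.*

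*Proof.* Choose a ball around $\mathbf x^*$ on which

$$\tfrac13\mathbf A_*\preceq\nabla^2\mathbf F\preceq3\mathbf A_*,\qquad \mathbf J^\top\mathbf J\succeq\tfrac12\mathbf A_*,\qquad \mathbf H\preceq2\tau_*\mathbf A_* .$$

For $\mathbf x^k$ in this ball, Lemma 6 gives $\|\mathbf d^k\|\le20p\|\mathbf g^k\|/\lambda_{\min}(\mathbf A_*)$. Hence, if $\mathbf x^k$ belongs to a small enough sublevel set of $\mathbf F$ within the ball, the segment from $\mathbf x^k$ to $\mathbf x^k+\mathbf d^k$ lies in the ball. On this segment $\nabla^2\mathbf F\preceq6\mathbf A_k$, so by Lemma 6

$$\mathbf F(\mathbf x^k+t\mathbf d^k)\le\mathbf F(\mathbf x^k)+t(1-30pt)(\mathbf g^k)^\top\mathbf d^k,\qquad 0\le t\le1 .$$

Thus $t_k\ge(1-c)/(60p)$, and $\mathbf x^{k+1}$ remains in the same sublevel set. Since $\mathbf P_k\preceq3\tau_*\mathbf A_*$, Lemma 6 and strong convexity on the ball give

$$-(\mathbf g^k)^\top\mathbf d^k\ge\frac{(\mathbf g^k)^\top\mathbf A_*^{-1}\mathbf g^k}{6\tau_*}\ge\frac{\mathbf F(\mathbf x^k)-\mathbf F(\mathbf x^*)}{9\tau_*}.$$

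Substituting both estimates in (11) proves the rate. Convergence of $\mathbf x^k$ follows from strong convexity. □

**Remark 4.3.** The theorem requires no relation between $\|\mathbf B\|$ and the damping. It covers the residual-minimizing $\beta_k$ of [8] after projection onto the stated interval. The order $1/\tau_*$ cannot be improved in general. Indeed, for linear residuals and $\mu_k=\beta_k=0$, an error that maximizes (3) is multiplied by $1-t_k/\tau_*$ at each iteration.

## 5 Sharpness of the Bounds

In this section $K=2$, $\mu\in(0,1]$ and all weights equal one. The constants $C$ and $c_0>0$ are absolute, and both may change from line to line. Every network below has bounded degree and a singular matrix $\mathbf J^\top\mathbf J$, so $1/\mu\le\kappa\le C/\mu$. The same matrices $\mathbf A$ and $\mathbf P$ arise without damping if every unknown is also observed directly, with standard deviation $\mu^{-1/2}$.

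### 5.1 The Networks

Fix $\varepsilon\in(0,1]$. In case (a) we take the levelling line with points $1,\dots,n$ and residuals $x_{v+1}-x_v$, where $n=4\lceil1/\varepsilon\rceil$ and $b=n/4$. Assumptions 2-4 clearly hold. Cutting every $b$-th edge, with the best of the $b$ possible offsets, gives Assumption 1.

In cases (b) and (c) we use distance networks with $d=2$ and $d=3$, respectively, and $\mathcal M$ is the space of skew-symmetric matrices. Let $\ell$ be the smallest perfect square that is at least $4\min\{1/\varepsilon,\mu^{-1/h}\}$, and let

$$a=\lceil\ell^\theta\rceil,\qquad L=\max\{a+\ell,\lceil4/\varepsilon\rceil\}.$$

We define a self-avoiding path $\gamma_1,\dots,\gamma_L$ in $e_d+2\mathbb Z^d$ with steps of length 2. It has three parts.

- The *arm* consists of the nodes $\gamma_i=e_d-2(a+1-i)e_1$ for $1\le i\le a$.
- The *spring* consists of the next $\ell$ nodes and starts at $e_d$. In the plane it runs alternately up and down the columns of the square $\{(2i,2k+1):0\le i,k<\sqrt\ell\}$. In space it runs up the third coordinate axis.
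- The *tail* consists of the remaining nodes, if any. It continues in the direction $e_1$ in the plane and $e_3$ in space.

Let $\gamma_{-i}$ be obtained from $\gamma_i$ by changing the sign of the last coordinate. Then $\gamma_{-L},\dots,\gamma_{-1},\gamma_1,\dots,\gamma_L$ is a self-avoiding path whose halves meet at the tips of the two arms.

Replace each node by the *cell* of $d+1$ points $\gamma_i,\gamma_i+e_1,\dots,\gamma_i+e_d$. We observe all distances within a cell and between consecutive cells. The $(d+1)^2\le16$ distances between cells $-1$ and $1$ are observed once, and all the others 17 times. At the true positions, the row of a distance between $v$ and $v'$ is

$$J_j\mathbf u=\frac{(y_v-y_{v'})^\top(u_v-u_{v'})}{\|y_v-y_{v'}\|},$$

and it vanishes on motions. We set $b=(d+1)\lfloor L/2\rfloor\le n/4$.

Assumptions 2 and 3 hold with absolute constants. Since $\lfloor L/2\rfloor\ge1/\varepsilon$, cutting after every $\lfloor L/2\rfloor$ cells with the best offset gives Assumption 1.

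For Assumption 4, let $Q_v$ consist of the cell of $v$ and the cells next to it. A cell is a simplex, and the directions to its vertices from any point of a neighbouring cell span $\mathbb R^d$. Hence a displacement of $Q_v$ that is annihilated by the rows contained in $Q_v$ is a motion. Moreover, $Q_v\cap Q_{v'}$ contains a cell when $v\sim v'$. There are finitely many patches up to translation, so Lemma 3 applies with an absolute constant.

### 5.2 Lower Bounds

**Theorem 6.** *In each of the cases (a), (b), (c), and for all $\varepsilon,\mu\in(0,1]$, every minimum-cut partition of the network above satisfies*

$$\tau\ge c_0\big(\kappa^{1-\theta/h}+\varepsilon^\theta\kappa\big).$$

*In case (a) this holds for every balanced partition.*

*Proof.* Since $b\le n/4$, both blocks of a balanced partition are nonempty.

In case (a), let $v$ be an endpoint of a coupling residual. Then $\Psi(\mathbf u)\ge1$ whenever $u_v=1$. The vector of ones has $\mathbf u^\top\mathbf A\mathbf u=\mu n\le8\mu/\varepsilon$. The vector $u_i=\max\{0,1-|i-v|/k\}$ with $k=\lceil\mu^{-1/2}\rceil$ has $\mathbf u^\top\mathbf A\mathbf u\le2/k+2\mu k\le6\sqrt\mu$. The statement follows from (4).

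In cases (b) and (c), a partition that divides one of the two halves cuts at least 17 residuals. The partition into the halves is therefore the only minimum-cut partition. Let $\Omega=e_2e_1^\top-e_1e_2^\top$. We will construct $\mathbf u$ such that

$$u_v=\Omega y_v\ \text{ on both arms},\qquad \mathbf u^\top\mathbf A\mathbf u\le C\mu\ell^{3\theta}. \tag{12}$$

On the arms we have $\|\Omega y_v\|\le Ca$. On the springs we have $\|\Omega y_v\|^2\le C\ell^{3\theta-1}$, that is, $C\ell$ in the plane and $C$ in space. Thus the sum of $\|\Omega y_v\|^2$ over the arms and springs is at most $C\ell^{3\theta}$.

If $1/\varepsilon\le\mu^{-1/h}$, there is no tail. We take $u_v=\Omega y_v$ everywhere. Then $\mathbf J\mathbf u=0$, and (12) holds.

Otherwise $\ell\ge\mu^{-1/h}$, and we let the springs absorb the rotation. Choose numbers $\alpha_1,\dots,\alpha_L$, vanishing outside the spring, such that

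$$\sum_k\alpha_k=1,\qquad \sum_k\alpha_k\Omega\gamma_k=\sum_k\alpha_k\Omega\gamma_{-k}=0,\qquad |\alpha_k|\le C/\ell .$$

In space we take $\alpha_k=1/\ell$. In the plane the nodes of the spring have a mean $\bar\gamma$ with $\|\bar\gamma\|\le C\sqrt\ell$ and covariance matrix $\frac{\ell-1}{3}I$, and we take

$$\alpha_k=\frac1\ell\Big(1-\frac{3\,\bar\gamma^\top(\gamma_k-\bar\gamma)}{\ell-1}\Big),$$

for which $\sum_k\alpha_k\gamma_k=0$. On the cell with index $\pm i$ we let $\mathbf u$ be given by the motion

$$\phi_{\pm i}(y)=\sum_{k\ge i}\alpha_k\,\Omega(y-\gamma_{\pm k}).$$

This equals $\Omega y$ on the arms and vanishes on the tails. On the springs its squared norm is at most $C\ell^{3\theta-1}$. Hence $\|\mathbf u\|^2\le C\ell^{3\theta}$.

The rows within a cell vanish on $\mathbf u$, and so do those between cells $-1$ and $1$. The motions of cells $\pm i$ and $\pm(i+1)$ differ by $\alpha_i\Omega(y-\gamma_{\pm i})$, so each row between them satisfies $|J_j\mathbf u|\le|\alpha_i|$. Since $h=3\theta+1$, we get $\|\mathbf J\mathbf u\|^2\le C/\ell\le C\mu\ell^{3\theta}$, and (12) holds again.

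Finally, the coupling residuals include the distances from the point $\gamma_1$ to all points of cell $-1$. Their directions are fixed and span $\mathbb R^d$. Therefore $\Psi(\mathbf u)\ge c_0\|\Omega\gamma_1\|^2\ge c_0\ell^{2\theta}$, and (4) and (12) give

$$\tau\ge c_0\frac{\ell^{-\theta}}{\mu}\ge c_0\,\kappa\max\{\varepsilon^\theta,\kappa^{-\theta/h}\}.$$

This proves the statement. □

### 5.3 The Role of Stability and Rigidity

Stability cannot be replaced by the requirement that the cut is nearly minimal.

**Proposition 1.** *For every $\mu\in(0,1]$ there are levelling networks on rectangular grids, with $\varepsilon\to0$, and balanced partitions whose cut is $1+o(1)$ times the minimum, such that $\tau\ge c_0\kappa$.*

*Proof.* Take the grid with $k$ rows and $8k$ columns, let $b=2k^2$, and let $k\to\infty$. By Lemma 1 we have $\varepsilon=O(1/k)$. A partition with fewer than $k$ coupling residuals leaves some row uncut and cuts fewer than $k$ columns. One of its blocks then has fewer than $k^2$ points, so it is not balanced. Thus the vertical bisection, which cuts $k$ residuals, is minimal.

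Let $a=\lceil\mu^{-1/2}\rceil$. Colour an $a\times a$ square well inside one half like a chessboard, and move its larger colour class to the other block. For large $k$ the partition remains balanced, and its cut is at most $k+4a^2$. Let $\mathbf u$ equal one on the square and decrease linearly to zero at distance $a$ from it. Then $\Psi(\mathbf u)\ge2a^2$ and $\mathbf u^\top\mathbf A\mathbf u\le C(1+\mu a^2)\le C$, so the statement follows from (4). □

By Theorems 1 and 3, for large $k$ Algorithm 1 turns these partitions into ones with $\tau=O(\sqrt\kappa)$.

Some rigidity is also necessary. Consider a planar staircase of alternately horizontal and vertical unit segments, in which only the lengths of the segments are observed. Take any partition that cuts a segment, and move the two endpoints of that segment by the same unit vector along it. Then $\mathbf J\mathbf u=0$ and $\Psi(\mathbf u)=\|\mathbf u\|^2=2$. Hence $\tau\ge1/\mu$ for every nontrivial partition, although a single coupling residual suffices to bisect the network.

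## 6 Conclusions

We have shown that counting coupling residuals controls the convergence of the split Levenberg-Marquardt method, provided that the count cannot be lowered by redistributing a part of the network. This property holds for minimum cuts and, for unit weights, can be enforced in polynomial time. It takes the place of assumptions on the shape of the blocks. For large blocks the condition number $\kappa$ is reduced to $\kappa^{1/2}$, $\kappa^{7/9}$ or $\kappa^{5/6}$, according to the motions that the observations leave free.

The bounds are worst-case statements, and we have not tested Algorithm 1 numerically. They do not cover networks with local mechanisms, which randomly generated observations may produce. For levelling networks no other choice of balanced partition has a better worst case. For distance networks we proved sharpness only for minimum-cut partitions, and whether another partitioning objective can lower the exponents $7/9$ and $5/6$ remains open.
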